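# The Exact Range of the Frank-Wolfe and Eaves Theorems under Convex Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

A nonconvex quadratic function that is bounded below under convex quadratic constraints need not attain its infimum. We characterize the systems of finitely many convex quadratic constraints for which this never happens, whatever the right-hand side. We call them asymptotically parabolic. They are also exactly the systems for which, for every right-hand side, an Eaves type condition on feasible polynomial curves is necessary and sufficient for the solvability of quadratic fractional programming (QFP) problems with positive denominator. With $m$ nonlinear constraints, curves of degree $2^m$ suffice, and this bound is sharp. For these systems, an unbounded solution set always contains a nonconstant polynomial curve. For two nonlinear and any number of linear constraints, we also characterize the individual sets with the Frank-Wolfe property by explicit conditions on recession directions.

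*Keywords:* Frank-Wolfe theorem, Eaves theorem, convex quadratic constraints, quadratic fractional program, existence of solutions.

*2020 Mathematics Subject Classification:* 90C20, 90C26, 90C32.

## 1. Introduction

Let $g_i(x)=\frac12x^TB_ix+b_i^Tx$, $i=1,\dots,m$, where the $B_i$ are positive semidefinite $(n\times n)$-matrices, possibly zero. For $\beta\in\mathbb R^m$ we study the QFP problem

$$(P)\qquad \text{minimize } f(x):=\frac{f_1(x)}{f_2(x)}\quad\text{subject to } x\in\mathcal F(\beta):=\{x: g_i(x)\le\beta_i,\ i=1,\dots,m\}.$$

Here $f_1,f_2$ are arbitrary quadratic functions with $f_2>0$ on $\mathcal F(\beta)$. The case $f_2\equiv1$ is nonconvex quadratic programming.

Frank and Wolfe [8] showed that a quadratic function bounded below on a polyhedron attains its infimum. Eaves [7] showed that boundedness need only be tested along rays. The Frank-Wolfe theorem extends to convex objectives under convex quadratic or convex polynomial constraints [18, 2].

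For nonconvex objectives the results are partial. Kummer [9] treated sums of a compact convex set and a polyhedral cone. Luo and Zhang [12] allowed one nonlinear convex quadratic constraint and gave a counterexample with two. Further sufficient conditions are given in [3, 17], and mixed-integer versions in [5]. For (P), existence conditions were obtained by Lara [10] on asymptotically linear sets [1], and by Nghi [16] on weakly asymptotically linear sets.

Martínez-Legaz, Noll and Sosa [13, 14] studied the sets on which the Frank-Wolfe theorem holds. They related the property to asymptotes and characterized it for Motzkin decomposable sets. They left open whether it survives affine sections [14, Remark 3]. For convex quadratic systems, we know of no earlier necessary and sufficient condition stated in terms of the constraint functions alone.

This paper gives such a condition. The Frank-Wolfe theorem holds on $\mathcal F(\beta)$ for all $\beta$ if and only if two configurations do not occur at infinity. One is a hyperbola formed by a linear combination of tight constraints. The other is a parabola combined with a curved constraint whose variables stay bounded. The same condition is equivalent to an Eaves type theorem for (P) in which polynomial curves replace rays (Theorem 4.1).

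Like the hypotheses of Frank-Wolfe and Luo-Zhang, the condition does not involve $\beta$. For two nonlinear constraints we also settle the question for each fixed $\beta$ (Theorem 5.2). We do not classify individual sets with three or more nonlinear constraints.

Section 2 collects known facts. Section 3 introduces asymptotically parabolic systems and an elimination procedure. Section 4 proves the main theorem. Section 5 treats unbounded solution sets and sets with two nonlinear constraints.

## 2. Preliminaries

A *quadratic function* is a polynomial of degree at most two. A set is an *FW-set* if it is empty or if every quadratic function bounded below on it attains its infimum. The recession cone of a closed convex set $S$ is denoted by $S^\infty$. A *polynomial curve in $S$* is a polynomial map $\gamma:[0,\infty)\to S$.

A convex quadratic function is *curved* if it is not a function of a single linear form. If it is not curved, its sublevel sets are polyhedra. We put
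$$\nu:=\dim\operatorname{span}\{B_1,\dots,B_m\}.$$

A vector $h$ is a *recession direction* of the system if $B_ih=0$ and $b_i^Th\le0$ for all $i$. If all $g_i(x^k)$ are bounded above, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to h$, then $h$ is a recession direction. We call it the *direction* of $\{x^k\}$. We pass to subsequences without changing notation.

**Lemma 2.1.** *Let $S=\{x:p_i(x)\le0\ \forall i\}$ be nonempty, where the $p_i$ are finitely many convex quadratic functions. Let $r(x)=\max\{0,\max_ip_i(x)\}$.*

(i) [18, 12] *An affine function bounded below on $S$ attains its infimum.*

(ii) [19] *There are $c>0$ and $\sigma\in(0,1]$ such that $\operatorname{dist}(x,S)\le c\,(r(x)+r(x)^\sigma)$ for all $x$.*

(iii) [11] *If some point of $S$ satisfies all nonlinear inequalities strictly, one can take $\sigma=1$.*

For linear inequalities, (iii) is Hoffman's bound.

## 3. Asymptotically parabolic systems

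A sequence $\{x^k\}$ is *admissible* if every $g_i(x^k)$ is bounded above. The function $g_i$ is *tight* along it if $g_i(x^k)$ is bounded. Let $V$ be the linear span of the tight functions. A quadratic function with Hessian $Q$ is *hyperbolic* along $\{x^k\}$ if
$$\|Qx^k\|\to\infty\quad\text{and}\quad (x^k)^TQx^k=O(\|Qx^k\|).$$

**Definition 3.1.** The system $(g_i)$ is *asymptotically parabolic* if the following hold along every admissible sequence.

(H1) No element of $V$ is hyperbolic.

(H2) If some element of $V$ has a Hessian $Q$ with $\|Qx^k\|\to\infty$, then there is no tight curved $g_j$ for which $\{B_jx^k\}$ is bounded.

Both conditions involve only the Hessians of the elements of $V$. They are therefore preserved when linear constraints are added.

**Example 3.2.** (a) A system with at most one nonlinear constraint is asymptotically parabolic, because a semidefinite form is never hyperbolic.

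(b) So is a system in which $b_i^Th=0$ for all recession directions $h$ and all nonlinear $g_i$. This is condition (H) of [16] on the whole recession cone. To see this, let $K$ be the recession cone of the linear constraints, and let $Tx=(B_ix,b_i^Tx)_{B_i\ne0}$. An admissible sequence stays at bounded distance from $K$. If some $\|B_ix^k\|\to\infty$, then all $B_lx^k$ are $o(\|Tx^k\|)$. Since $T(K)$ is closed, a limit point of $Tx^k/\|Tx^k\|$ equals $Th\neq0$ for a recession direction $h$, a contradiction.

(c) The system $2x^2+y^2-z$, $x^2+2y^2-z$ violates (H1) along $(k,k,3k^2)$ and satisfies (H2). The system $y^2-z$, $w_1^2+w_2^2$ satisfies (H1) and violates (H2).

**Example 3.3.** For $x=(x_0,\dots,x_{m-1})$ and $z\in\mathbb R$, let
$$g_j(x,z)=2\|x\|^2-z+\sum_{i=j}^{m-1}(x_i-x_{i-1}^2),\qquad j=1,\dots,m.$$
Each Hessian is positive definite in $x$, so (H2) holds. To check (H1), let $q=\sum\mu_jg_j$ be a combination of tight functions whose gradient tends to infinity.

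If $\sum\mu_j\ne0$, the quadratic part of $q$ equals $(\sum\mu_j)z+O(\|x\|)$, and $z\ge\|x\|^2-O(\|x\|)$. So $q$ is not hyperbolic.

Otherwise, let $j<l$ be the extreme indices in the support of $\mu$, and let $\eta=\max_{j-1\le i\le l-2}|x_i|$. The gradient of $q$ is $O(\eta)$. Boundedness of $g_j-g_l$ gives $x_{l-1}\ge\eta^2-O(\eta)$. The quadratic part of $q$ equals $\mu_lx_{l-1}+O(\eta)$, so again $q$ is not hyperbolic. Thus the system is asymptotically parabolic for every $m$. □

For the inductive proofs we need a larger class of problems. A *max-system* $\Sigma$ consists of finitely many convex quadratic *constraints* $g_i$, now including their constant terms, and a nonempty finite family of arbitrary quadratic *pieces* $q_j$. We write
$$F=\{x:g_i(x)\le0\ \forall i\},\qquad \varphi=\max_jq_j.$$
A piece is *tight* along an admissible sequence if $\varphi-q_j$ is bounded along it. Now $V$ is spanned by the tight constraints and the differences of tight pieces, and Definition 3.1 applies verbatim. With a single piece we recover the original notion.

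**Elimination of a direction.** Let $h$ be a unit recession direction. Choose orthonormal coordinates $x=(y,s)$ with $h=(0,1)$. Then
$$g_i=g_i'(y)-a_is\quad(a_i\ge0),\qquad q_j=\kappa_js^2+s\,u_j(y)+p_j(y),$$
where $u_j$ is affine and $p_j$ is quadratic. Let $\kappa=\max\kappa_j$ and $J=\{j:\kappa_j=\kappa\}$. There are $C\ge1$, independent of the constant terms, and $R_0$ such that, for $R\ge R_0$, only pieces from $J$ attain the maximum on
$$\Gamma=\{(y,s):s\ge C\|y\|_\infty+R\}.$$
Let $I_1$ index the constraints with $a_i>0$ together with the linear inequalities defining $\Gamma$. The latter also have $a_i>0$.

We call $h$ *regular* if the $u_j$, $j\in J$, differ only by constants. In that case we can write
$$q_j=\kappa s^2+s\,u(y)+r_j,\qquad r_j=p_j(y)+c_js\qquad(j\in J).\tag{1}$$
A constant may be moved between $u$ and the $c_j$. Fix any choice with $\max c_j\ge0$, and put $\psi=\max_{j\in J}r_j$. The set
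$$\Theta=\Big\{(\theta,\lambda)\in\mathbb R^J_+\times\mathbb R_+^{I_1}:\ \sum\theta_j=1,\ \sum\theta_jc_j=\sum\lambda_ia_i\Big\}$$
is a nonempty polytope. For $(\theta,\lambda)\in\Theta$, the function $q_{\theta,\lambda}=\sum\theta_jr_j+\sum\lambda_ig_i$ depends only on $y$.

The *eliminated system* $\Sigma'$ in $\mathbb R^{n-1}$ has as constraints the $g_i'$ with $a_i=0$. Its pieces are the $q_{\theta,\lambda}$ at the vertices of $\Theta$. Its feasible set $F'$ is the projection of $F$. By linear programming duality, its objective is
$$\varphi'(y)=\min\{\psi(y,s):\ g_i(y,s)\le0,\ i\in I_1\}.\tag{2}$$

Let $s(y)$ be the least minimizer in (2). For each $y$, it is the value at $y$ of one of the finitely many quadratic functions
$$g_i'/a_i\quad(i\in I_1),\qquad (p_l-p_j)/(c_j-c_l)\quad(j,l\in J,\ c_j\neq c_l).\tag{3}$$
At $x=(y,s(y))$ we have
$$\varphi'(y)-q_{\theta,\lambda}(y)=\sum\theta_j\big(\varphi(x)-q_j(x)\big)+\sum\lambda_i\big(-g_i(x)\big),\tag{4}$$
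and every term on the right is nonnegative.

**Lemma 3.4.** *If $\Sigma$ is asymptotically parabolic, then every unit recession direction is regular, and $\Sigma'$ is asymptotically parabolic.*

*Proof.* If $U=\max_{j\in J}u_j$ is affine, each $u_j\le U$ differs from it by a constant. So if $h$ is not regular, there are $\bar y$ and $j,l\in J$ with
$$u_j(\bar y)=u_l(\bar y)=U(\bar y),\qquad\nabla u_j\ne\nabla u_l.\tag{5}$$
The sequence $(\bar y,k)$ is admissible, and $q_j,q_l$ are tight along it. The Hessian $Q$ of $q_j-q_l$ satisfies $h^TQh=0$ and $Qh\ne0$. Hence $q_j-q_l$ is hyperbolic, contrary to (H1).

If $\{y^k\}$ is admissible for $\Sigma'$, then $x^k=(y^k,s(y^k))$ is admissible for $\Sigma$. By (4), each piece or constraint with positive weight in a tight piece of $\Sigma'$ is tight along $\{x^k\}$. So each element of the space $V$ of $\{y^k\}$ is, up to an affine function, an element of the space $V$ of $\{x^k\}$. Both (H1) and (H2) are inherited. □

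The next lemma removes the term $s\,u(y)$ from (1).

**Lemma 3.5.** *Let $\Sigma$ satisfy (H2), and let $\alpha=\inf_F\varphi\in[-\infty,\infty)$. Let $x^k=(y^k,s_k)\in F$ tend to infinity in a regular direction $h$, with $\varphi(x^k)\to\alpha$. Suppose that $\varphi$ is bounded below on each ray in $F$ with direction $h$, and that $V$ contains a function $s-\rho(y)$.*

*Then $\kappa=0$, and (1) can be chosen with $\min_{F'}u=0$ and $\max c_j\ge0$. Moreover $\|y^k\|\to\infty$, and along a subsequence there are points $z^k\in\Phi:=F'\cap\{u\le0\}$ with*
$$\alpha\le\varphi'(z^k)\le\varphi(x^k)-\tfrac12s_ku(y^k).\tag{6}$$

*Proof.* Since $\varphi(x^k)/s_k^2\to\kappa$, we have $\kappa\le0$. The assumption on rays gives $\kappa=0$ and $u+\max c_j\ge0$ on $F'$. By Lemma 2.1(i), $u$ attains its minimum on $F'$. Moving this minimum into the $c_j$ gives the stated normalization.

We have $\rho(y^k)=s_k+O(1)$ and $1+\|y^k\|=o(s_k)$. Hence $\|y^k\|\to\infty$ and $\|\nabla^2\rho\,y^k\|\to\infty$. So the hypothesis of (H2) holds along every subsequence.

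Let $z^k$ be the point of $\Phi$ nearest to $y^k$. We claim that, along a subsequence,
$$\|z^k-y^k\|=O(u(y^k)).\tag{7}$$
If $u(y^k)\ge1$ infinitely often, this follows from Lemma 2.1(ii). Otherwise the same bound shows that $z^k-y^k$ is bounded.

In the latter case, suppose that a curved constraint $g_j'$ of $\Sigma'$ vanishes on all of $\Phi$. Since $\Phi$ is convex and $B_j$ is positive semidefinite, $B_jx$ and $b_j^Tx$ are constant on $\Phi\times\mathbb R$. Then $g_j$ is tight and $B_jx^k$ is bounded, contrary to (H2). So each curved constraint is negative somewhere on $\Phi$. By averaging, all of them are negative at one point of $\Phi$. The other constraints can be replaced by linear ones, and Lemma 2.1(iii) gives (7).

Since $\varphi'$ is a maximum of quadratic functions and $u(y^k)=O(\|y^k\|)$, relations (7) and (2) yield
$$\varphi'(z^k)\le\varphi'(y^k)+O(\|y^k\|)\,u(y^k)\le\psi(x^k)+o(s_k)\,u(y^k).$$
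Finally, $\psi(x^k)=\varphi(x^k)-s_ku(y^k)$ and $\varphi'(z^k)=\varphi(z^k,s(z^k))\ge\alpha$. This proves (6). □

## 4. An Eaves type theorem

The following is our main result.

**Theorem 4.1.** *For convex quadratic functions $g_1,\dots,g_m$, the following statements are equivalent.*

(a) *$\mathcal F(\beta)$ is an FW-set for every $\beta\in\mathbb R^m$.*

(b) *The system $(g_i)$ is asymptotically parabolic.*

(c) *For every $\beta$ and every polyhedron $\Delta$ with $\mathcal F(\beta)\cap\Delta\ne\emptyset$, each quadratic function either attains its infimum on this set, or tends to $-\infty$ along a polynomial curve in it of degree at most $2^\nu$.*

(d) *For every $\beta$ and all quadratic $f_1,f_2$ with $f_2>0$ on $\mathcal F(\beta)$, problem (P) has a solution if and only if there is $\bar x\in\mathcal F(\beta)$ such that $f_1-f(\bar x)f_2$ is bounded below along each polynomial curve in $\mathcal F(\beta)$ of degree at most $2^\nu$.*

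We prove sufficiency of (b) first, and then the necessity of (H1) and (H2).

For a max-system, let $\mathcal B$ be the span of the Hessians of the constraints and of the differences of pieces. For a polynomial curve $\gamma$, let $N(\gamma)$ be the number of integers in $[2,\deg\gamma]$ that occur as degrees of polynomials $\gamma^TB\gamma$ with $B\in\mathcal B$. Polynomials of distinct degrees are linearly independent, so $N(\gamma)\le\dim\mathcal B$.

**Proposition 4.2.** *Let $\Sigma$ be an asymptotically parabolic max-system with $F\neq\emptyset$, and let $\alpha=\inf_F\varphi$.*

(i) *If $\alpha$ is not attained, then $\varphi\to-\infty$ along a polynomial curve $\gamma$ in $F$.*

(ii) *If the set of minimizers is unbounded, it contains a nonconstant polynomial curve $\gamma$.*

*In both cases one can arrange that $\deg\gamma\le2^{N(\gamma)}$.*

*Proof.* We use induction on $n$, the case $n=0$ being void. In (i), take $\alpha_k\downarrow\alpha$ and, in the spirit of [4], let $x^k$ be a point of least norm in $\{x\in F:\varphi(x)\le\alpha_k\}$. In (ii), take minimizers $x^k$ tending to infinity. In both cases $\|x^k\|\to\infty$. We may assume that the sequence has a direction $h$, which is regular by Lemma 3.4.

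If a ray with direction $h$ has the required property, we are done. Assume that none has.

For large $k$, the point $x^k=(y^k,s_k)$ lies in the interior of $\Gamma$. We claim that the sequence can be chosen so that, at each $x^k$,

- some constraint of $\Sigma$ with $a_i>0$ is active, or
- two pieces with $c_j\ne c_l$ both attain the maximum.

Suppose that neither holds at $x^k$. Then for $s$ near $s_k$, the point $(y^k,s)$ is feasible and $\varphi(y^k,s)$ is affine in $s$. Its slope is negative in case (i), by minimality of the norm, and zero in case (ii). Increase $s_k$ to the first breakpoint of $\varphi(y^k,\cdot)$. A breakpoint exists, since otherwise we would have the excluded ray. This change preserves feasibility and the direction $h$, and does not increase $\varphi$. The claim follows.

Along a subsequence, $V$ now contains a function $s-\rho(y)$, so Lemma 3.5 applies. Add the constraint $u\le0$ to $\Sigma'$. The resulting system is asymptotically parabolic by Lemma 3.4, and its feasible set is $\Phi$. For $y\in\Phi$,
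$$(y,s(y))\in F\quad\text{and}\quad\varphi(y,s(y))=\varphi'(y).\tag{8}$$
By (6) and (8), $\inf_\Phi\varphi'=\alpha$. In case (i), (8) shows that this infimum is not attained. In case (ii), (6) forces $u(y^k)=0$, so the $y^k$ form an unbounded sequence of minimizers of $\varphi'$ on $\Phi$.

The induction hypothesis gives a curve $\gamma'$ in $\Phi$. The function $s(\cdot)$ is semialgebraic, so for large $t$ we have $s(\gamma'(t))=\tilde\rho(\gamma'(t))$ with one fixed function $\tilde\rho$ from (3). After a shift of the parameter, $\gamma=(\gamma',\tilde\rho\circ\gamma')$ is the required curve.

It remains to bound the degree. The space $\mathcal B$ of the new system is contained in that of $\Sigma$, so $N(\gamma)\ge N(\gamma')$. Suppose that $\deg\gamma>\deg\gamma'$. Then $\deg\gamma\le2\deg\gamma'$, and $\deg\gamma$ is the degree of $\gamma'^T\nabla^2\tilde\rho\,\gamma'$. Since $\nabla^2\tilde\rho\in\mathcal B$, we get $N(\gamma)\ge N(\gamma')+1$. □

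An *obstruction* for a max-system consists of points $x^k\in F$, an affine subspace $L$ with $\operatorname{dist}(x^k,L)\to0$, and a function $q$ that is a nonzero constant on $L$. Here $q$ must be a linear combination of constraints that vanish at every $x^k$ and of differences of pieces that are maximal at every $x^k$.

**Lemma 4.3.** *If $(g_i)$ violates (H1), then some $\mathcal F(\beta)$ is not an FW-set.*

*Proof.* Consider families of max-systems with constraints $g_i-\beta_i$ and pieces $q_j-\ell_j(\pi)$, where the $\ell_j$ are linear forms in a parameter $\pi$. Condition (H1) does not depend on $(\beta,\pi)$. Call the family *separating* if $\sum\mu_jq_j$ is affine whenever $\sum\mu_j=0$ and $\sum\mu_j\ell_j=0$. Below, *generic* means outside finitely many hyperplanes.

*Claim. If a separating family violates (H1), then for generic $\pi$ there is $\beta$ for which it has an obstruction.*

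The claim proves the lemma. Apply it with the single piece $0$ and no parameter, and let $I$ index the constraints active at every $x^k$. The quadratic function
$$\operatorname{dist}^2(x,L)+\sum_{i\in I}(\beta_i-g_i(x))\tag{9}$$
is nonnegative on $\mathcal F(\beta)$ and tends to $0$ along $x^k$. A zero of (9) in $\mathcal F(\beta)$ would be a zero of $q$ on $L$. So the infimum is not attained.

We prove the claim by induction on $n$. For $n=0$, (H1) cannot fail. Let $q\in V$ be hyperbolic along an admissible sequence $x^k=(y^k,s_k)$ with direction $h$.

*Case 1: $h$ is not regular.* Take $\bar y$ as in (5), and let $J_0=\{j\in J:u_j(\bar y)=U(\bar y)\}$. Choose $d$ so that the numbers $\sigma_j=\nabla u_j^Td$, $j\in J_0$, are not all equal. At points $(\bar y+wd,s)$ with $|w|$ small and $s$ large, only pieces from $J_0$ can be maximal. They equal
$$\kappa s^2+sU(\bar y)+\sigma_j\,sw+e_j(w),\qquad e_j(w)=p_j(\bar y+wd)-\ell_j(\pi).$$

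Since the family is separating, for generic $\pi$ we have $e_j(0)\ne e_l(0)$ whenever $\sigma_j\ne\sigma_l$. The function $\zeta\mapsto\max_{J_0}(\sigma_j\zeta+e_j(0))$ therefore has a breakpoint $\zeta_0\ne0$. Let $w_k\to0$ have the sign of $\zeta_0$. The function $\max_{J_0}(\sigma_j\zeta+e_j(w_k))$ has a breakpoint $\zeta_k\to\zeta_0$, and $\zeta_k/w_k\to+\infty$.

Along a subsequence, two fixed pieces $j,l$ with $\sigma_j\ne\sigma_l$ are maximal at the points $(\bar y+w_kd,\zeta_k/w_k)$. These points are feasible for large $\beta$, and they approach $L=\{\bar y\}\times\mathbb R$. On $L$, the difference of the two pieces is $e_j(0)-e_l(0)\neq0$. This is an obstruction.

*Case 2: $h$ is regular.* We may assume that the set $J_t$ of tight pieces is nonempty. It is contained in $J$, so $q=cs+r(y)$ with a constant $c$. Since $q$ is bounded and hyperbolic along the sequence, $cs_k=O(1+\|y^k\|)$. Hence $c=0$, and $q$ is hyperbolic along $\{y^k\}$.

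Let $I_t$ index the tight constraints with $a_i>0$. Put $\theta^\circ_j=1/|J_t|$ on $J_t$ and $\lambda_i^\circ=1$ on $I_t$, with all other entries zero. Choose the constant in (1) so that $(\theta^\circ,\lambda^\circ)\in\Theta$. This ensures $\max c_j\ge0$. Let $\Theta_t$ be the face of $\Theta$ supported on $J_t\cup I_t$.

For $(\theta,\lambda)\in\Theta_t$ we have $q_{\theta,\lambda}(y^k)=\psi(x^k)+O(1)$, while admissibility gives $\varphi'(y^k)\le\psi(x^k)+O(1)$. So the pieces at the vertices of $\Theta_t$ are tight along $\{y^k\}$.

The point $(\theta^\circ,\lambda^\circ)$ has full support in $J_t\cup I_t$. Hence the differences of the vertices of $\Theta_t$ span all vectors with this support that satisfy $\sum\theta_j=0$ and $\sum\theta_jc_j=\sum\lambda_ia_i$. Since $c=0$, the function $q$ belongs to the space $V$ of $\{y^k\}$. Thus $\Sigma'$ violates (H1).

Regard $\Sigma'$ as a family with parameter $\pi'=(\pi,(\beta_i)_{a_i>0},R)$. This family is separating. Indeed, take a combination of its pieces with coefficient sum zero that does not depend on $\pi'$. It gives weight zero to each original constraint. Its weights $\bar\theta_j$ on the pieces satisfy $\sum\bar\theta_j=0$ and $\sum\bar\theta_j\ell_j=0$. So it is affine.

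By induction, $\Sigma'$ has an obstruction $(\tilde y^k,L',q')$ for generic $\pi'$ and suitable $(\beta_i)_{a_i=0}$. A generic $\pi$ extends to such a $\pi'$ with $R\ge R_0(\pi)$. Put $\tilde x^k=(\tilde y^k,s(\tilde y^k))\in F$.

By (4), $q'=\tilde q+\ell$, where $\tilde q$ is a combination of the kind required for an obstruction at $\{\tilde x^k\}$. The affine function $\ell$ comes from the inequalities of $\Gamma$ and vanishes on the affine hull $M$ of $\{\tilde x^k\}$. Let $L=M\cap(L'\times\mathbb R)$. Both sets are affine subspaces, and $\tilde x^k\in M$ approaches the second. Hence $L\ne\emptyset$ and $\operatorname{dist}(\tilde x^k,L)\to0$. On $L$, $\tilde q=q'$ is a nonzero constant. □

The objective in the next proof is modelled on the counterexample of Luo and Zhang [12].

**Lemma 4.4.** *If $(g_i)$ violates (H2), then some $\mathcal F(\beta)$ is not an FW-set.*

*Proof.* Write $g_l(x)=\|Y_lx\|^2+b_l^Tx$. There are an admissible sequence and tight functions $g_{i_0},g_j$ such that $\|Y_{i_0}x^k\|\to\infty$, $g_j$ is curved, and $Y_jx^k$ is bounded. Then $b_j^Tx^k$ is bounded too.

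Choose $\bar x$ with $\nabla g_j(\bar x)\ne0$. Since $g_j$ is curved, there is $d\perp\nabla g_j(\bar x)$ with $\|Y_jd\|=1$. The implicit function theorem gives a curve $\delta(\tau)=\tau d+o(\tau)$ with $g_j(\bar x+\delta(\tau))=g_j(\bar x)$.

For large $M$, apply Lemma 2.1(ii) to the system
$$g_l\le M\ \ \forall l,\qquad Y_jx=Y_j\bar x,\qquad b_j^Tx=b_j^T\bar x.$$
It yields solutions $z^k$ with $z^k-x^k$ bounded.

We may assume that, for each $l$, the ratio $g_l(z^k)/(1+\|Y_lz^k\|)$ either is bounded or tends to $-\infty$. The index $i_0$ is of the first kind. Among indices of the first kind, we may assume that one index $i$ maximizes $\eta_k:=\|Y_iz^k\|$ for all $k$. Then $\eta_k\to\infty$, and we may assume that $Y_iz^k/\eta_k\to e$.

Put $\tilde x^k=z^k+\delta(1/\eta_k)$. Then $g_j(\tilde x^k)=g_j(\bar x)$, and
$$g_l(\tilde x^k)=g_l(z^k)+O\big((1+\|Y_lz^k\|)/\eta_k\big)$$
is bounded above for every $l$. So $\tilde x^k\in\mathcal F(\beta)$ if $\beta_j=g_j(\bar x)$ and the other $\beta_l$ are large. Define affine functions
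$$a=e^TY_ix,\quad A=\beta_i-b_i^Tx,\quad w=(Y_jd)^TY_j(x-\bar x),\quad W=-\nabla g_j(\bar x)^T(x-\bar x).$$
On $\mathcal F(\beta)$ we have $A\ge a^2$ and $W\ge w^2$. Therefore
$$AW-2aw+1+w^2\ \ge\ (aw-1)^2+w^2\ >\ 0.\tag{10}$$
Along $\tilde x^k$ we have $a\sim\eta_k$, $A\sim\eta_k^2$, $w\sim\eta_k^{-1}$ and $W\sim\eta_k^{-2}$. So the quadratic function on the left of (10) tends to $0$, and its infimum is not attained. □

*Proof of Theorem 4.1.* Lemmas 4.3 and 4.4 give (a)⇒(b). Proposition 4.2 gives (b)⇒(c), since adding linear constraints preserves (b). The implication (c)⇒(a) is clear, and (d)⇒(a) follows by taking $f_2\equiv1$.

For (c)⇒(d) we use Dinkelbach's parametric functions [6]. If $\bar x$ solves (P), then $f_1-f(\bar x)f_2\ge0$ on $\mathcal F(\beta)$.

Conversely, let $\bar x$ be as in (d), and put $\lambda=f(\bar x)$. By (c), there are $c,\vartheta>0$ such that, on $\mathcal F(\beta)$,
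$$(\lambda-f)f_2\le c\quad\text{and}\quad f_2\ge\vartheta.$$
So $\alpha=\inf f$ is finite. If $\alpha=\lambda$, then $\bar x$ is a solution. If $\alpha<\lambda$, then $f_2$ is bounded along a minimizing sequence of $f$. Hence the nonnegative function $f_1-\alpha f_2=(f-\alpha)f_2$ has infimum $0$. By (c) it vanishes at a feasible point, and this point solves (P). □

**Remark 4.5.** For $\nu=0$ the curves are rays, and (c) is the theorem of Frank-Wolfe and Eaves. By Example 3.2(a), the Luo-Zhang theorem for one nonlinear constraint is also included. The implication (a)⇒(c) shows that the Frank-Wolfe property survives polyhedral sections when it holds for all right-hand sides.

**Example 4.6.** The degree $2^\nu$ cannot be lowered. In Example 3.3 we have $\nu=m$. Minimize $-x_0-\sum_jg_j$ on $\mathcal F(0)$. This function tends to $-\infty$ along the curve
$$x_i=t^{2^i},\qquad z=2\|x\|^2.$$
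Along any feasible polynomial curve on which it tends to $-\infty$, we have $x_0\to\infty$ and eventually $0\le-g_j\le x_0$. Hence $|x_i-x_{i-1}^2|\le x_0$, and $z\sim2x_0^{2^m}$. So the curve has degree at least $2^m$. □

## 5. Applications

### 5.1. Unbounded solution sets

Theorem 5.1 of [16] relates unboundedness of the solution set to solution rays, under condition (H) and for concave denominators. For asymptotically parabolic systems we obtain the following.

**Theorem 5.1.** *Let $(g_i)$ be asymptotically parabolic and let $f_2>0$ on $\mathcal F(\beta)$. The solution set of (P) is unbounded if and only if it contains a nonconstant polynomial curve of degree at most $2^\nu$.*

*Proof.* If the optimal value $\alpha$ is attained, the solutions of (P) are the minimizers of $f_1-\alpha f_2$. Apply Proposition 4.2(ii). The converse is clear. □

This bound is also sharp. In Example 3.3, the minimizers of $-\sum g_j$ on $\mathcal F(0)$ form exactly the curve of Example 4.6, with $t\in\mathbb R$.

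### 5.2. Individual sets with two nonlinear constraints

Let $\Delta$ be a polyhedron, and let $g_1,g_2$ be convex quadratic functions, including constant terms. Suppose that
$$F=\{x\in\Delta:g_1(x)\le0,\ g_2(x)\le0\}\ne\emptyset.$$
For $h\in F^\infty$, put $q_h=(b_2^Th)g_1-(b_1^Th)g_2$, and let $Q_h$ be its Hessian. The function $q_h$ is constant in the direction $h$. Consider two conditions.

(E1) There are no $h\in F^\infty$, $d\in\Delta^\infty$ and $x,x'\in\Delta$ with
$$d^TQ_hd=0,\qquad\nabla q_h(x)^Td=0,\qquad q_h(x)\,\nabla q_h(x')^Td<0.$$

(E2) There are no $\{i,j\}=\{1,2\}$ with $g_j$ curved, $h\in F^\infty$ and $d\in\Delta^\infty$ such that
$$b_i^Th<0=b_j^Th,\qquad B_jd=0,\quad b_j^Td=0,\quad B_id\ne0.$$

**Theorem 5.2.** *If (E1) and (E2) hold, then $F$ and all its intersections with polyhedra are FW-sets. Conversely, suppose that $F$ is an FW-set with nonempty interior, and that neither $g_1\le0$ nor $g_2\le0$ holds on all of $\Delta$. Then (E1) and (E2) hold.*

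The assumptions in the converse lose no generality. One can pass to the affine hull of $F$. If one of the two inequalities then holds on all of $\Delta$, the set $F$ is an FW-set by [12].

*Proof. Necessity.* Suppose that (E1) fails. Then $Q_hd\ne0$, so $Q_h$ is indefinite. Hence $b_1^Th<0$, $b_2^Th<0$ and $B_1d\ne0$.

Put $x_\tau=x+\tau(x'-x)$. The function $q_h$ vanishes at $x_\tau+t_\tau d$, where
$$t_\tau=-\frac{q_h(x_\tau)}{\tau\,\nabla q_h(x')^Td}\to+\infty\qquad(\tau\downarrow0).$$
At these points $g_1\to+\infty$. Adding a positive multiple of $h$ makes $g_1=0$, and hence $g_2=0$. The resulting points of $F$ approach $L=x+\operatorname{span}\{d,h\}$. On $L$ we have $q_h=q_h(x)\ne0$. So $\operatorname{dist}^2(\cdot,L)-g_1-g_2$ does not attain its infimum on $F$.

Suppose that (E2) fails. The function $g_j$ takes both signs on $\operatorname{int}\Delta$. So there is $\bar x\in\operatorname{int}\Delta$ with $g_j(\bar x)=0$ and $\nabla g_j(\bar x)\neq0$. For large $k$, choose $s_k>0$ so that $z^k=\bar x+kd+s_kh$ satisfies $g_i(z^k)=-k$. Define $\eta_k$, $\delta$ and $\tilde x^k$ as in Lemma 4.4. Then $\eta_k$ has order $k$, $\tilde x^k\in\Delta$, $g_j(\tilde x^k)=0$ and $g_i(\tilde x^k)=-k+O(1)$. The function in (10) shows that $F$ is not an FW-set.

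*Sufficiency.* Conditions (E1) and (E2) pass to intersections with polyhedra and to restrictions to affine subspaces. It is therefore enough to treat $F$.

First, (E2) implies (H2). If (H2) fails, there is an admissible sequence along which $g_i$, $B_jx^k$ and $b_j^Tx^k$ are bounded, $\|B_ix^k\|\to\infty$, and $g_j$ is curved. By Hoffman's bound, it stays at bounded distance from
$$K=\Delta^\infty\cap\ker B_j\cap b_j^\perp.$$
So $B_id\ne0$ for some $d\in K$. Also $(B_ix^k,b_i^Tx^k)/|b_i^Tx^k|\to(0,-1)$. Linear images of $K$ are closed, so some $h\in K$ has $B_ih=0$ and $b_i^Th=-1$. This contradicts (E2).

Now take a counterexample of least dimension, with a quadratic function $f>0$ on $F$ and $\inf_Ff=0$. By minimality, *no minimizing sequence lies in finitely many hyperplanes*.

Choose a maximal $I\subset\{1,2\}$ such that $f$ has infimum $0$ on $F\cap Z$, where $Z=\{x:g_i(x)=0,\ i\in I\}$. For some $\varepsilon>0$, all points of $F\cap Z$ with $f\le\varepsilon$ lie in $\operatorname{int}\Delta$ and satisfy $g_i<0$ for $i\notin I$. This has the following consequence.

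(∗) A path in $Z$ that starts in $F$, and along which $f\le\varepsilon$, stays in $F$. In particular $f>0$ along it.

Fix a minimizing sequence $x^k\in F\cap Z$ with direction $h$. We record one more observation.

(∗∗) The following cannot happen: there are a fixed quadratic function $p$ and, for each $k$, a continuous map into $Z$ from a ball of fixed radius about a point $w^k$, sending $w^k$ to $x^k$, whose composition with $f$ is $p$.

Indeed, in that situation $\nabla p(w^k)\to0$, since otherwise a descent step of fixed length would contradict (∗). As $\nabla p$ is affine, $p$ has critical points at distance $o(1)$ from $w^k$. On the segments joining them to $w^k$ we have $p=o(1)$. So the unique critical value of $p$ is $0$, and this contradicts (∗).

*Step 1: reduction to one quadric.* Suppose that $b_i^Th=0$ for all $i\in I$. The lines $x^k+\mathbb Rh$ lie in $Z$. The function $f$ is affine on them, because $f(x^k)$ is bounded. By (∗) it is constant on them. This gives a minimizing sequence in $h^\perp$, which is impossible.

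We may therefore assume that $1\in I$ and $g_1=a_1(\rho_1(y)-s)$ with $a_1>0$. Apply Lemma 3.5 with the single piece $f$. By (6) and (8), $f$ has infimum $0$ on $F\cap\{u=0\}$. Hence $u\equiv0$, and $\Lambda(y):=f(y,\rho_1(y))$ is quadratic. By (∗∗), $I\neq\{1\}$.

So $I=\{1,2\}$. Regard $q=q_h$ as a function of $y$, with Hessian $Q$. Then $Z$ is the graph of $\rho_1$ over $\{q=0\}$. Condition (E1) passes to the projection $\Delta'$ of $\Delta$, which has nonempty interior.

*Step 2: signs.* Let $d\in\Delta'^\infty$ satisfy $d^TQd=0$. We claim that $\nabla q^Td$ does not change sign on $\Delta'$. Otherwise, by (E1), $q$ vanishes on an open part of the hyperplane $\{\nabla q^Td=0\}$. Then $q$ is a nonzero product of two affine functions. The $x^k$ would lie in two hyperplanes, which is impossible.

It follows that the form $Q$ does not change sign on $\Delta'^\infty$. If it were positive at $d_+$ and negative at $d_-$, its zero $d$ on the segment $[d_-,d_+]$ would satisfy $d^TQd_+>0>d^TQd_-$. This contradicts the claim.

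*Step 3: the second direction.* Let $d\in\Delta'^\infty$ be the direction of $\{y^k\}$. Write $y=(w,t)$ with $d=(0,1)$, so that $1+\|w^k\|=o(t_k)$. Since $q$ and $\Lambda$ are bounded along $y^k$,
$$q=t\,v(w)+r(w),\qquad\Lambda=t\,e(w)+p_1(w),$$
with $v,e$ affine. By Step 2, after changing the sign of $q$ if necessary, $v\ge0$ on $\Delta'$.

The function $q$ is not constant in any direction of the $y$-space. If it were, (∗) would force $\Lambda$ to be constant or strictly convex on the lines through the $y^k$ in that direction. Moving along these lines would then give a minimizing sequence in a hyperplane. In particular $v\not\equiv0$, and so $v(w^k)>0$ for large $k$.

Suppose that $v$ has a zero on $\Delta'$. By (E1), $r\ge0$ at all such zeros. Hoffman's bound, applied to the projection of $\Delta'$ onto the $w$-space, gives
$$r(w^k)\ge-O(1+\|w^k\|)\,v(w^k).$$
Then $q(y^k)>0$, a contradiction. Thus $v\ge v_0>0$ on $\Delta'$.

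The sequence $v(w^k)$ is bounded. If $Q\le0$ on $\Delta'^\infty$, then $d$ maximizes the form on this cone. So $d^TQd'\le0$ for all $d'\in\Delta'^\infty$, and $v$ is bounded above on $\Delta'$. If $Q\ge0$ on $\Delta'^\infty$, then $q\ge-O(1+\|y\|)$ on $\Delta'$. For large $k$ the point $(w^k,t_k/2)$ lies in $\Delta'$, and there $q=-t_kv(w^k)/2$. The bound follows.

The sequence $e(w^k)$ is bounded as well. If $b_2^Th=0$, then $q$ is a multiple of $g_2$, so $Qd=0$ and $v$ is constant. Since $q$ is constant in no direction, its Hessian in $w$ is definite. Hence $\|w^k\|^2=O(t_k)$, and $e=(\Lambda-p_1)/t$ is bounded along the sequence.

If $b_2^Th<0$, write $g_2=a_2(\rho_2(y)-s)$. Then $\rho_1-\rho_2$ is a multiple of $q$, so it is bounded at $y^k\pm d$. Consider the points over $y^k\pm d$ with $s=\max(\rho_1,\rho_2)$. There $s=s_k+O(\|y^k\|)$, so these points lie in $F$ for large $k$. Their objective values are $\pm e(w^k)+O(1)$, and both are positive. So $e(w^k)$ is bounded.

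*Step 4: conclusion.* We may assume that $e(w^k)/v(w^k)\to\lambda$. Put $e_0=e-\lambda v$, so that $e_0(w^k)\to0$. On balls of a small fixed radius about $w^k$, the formula $t=-r/v$ parametrizes a part of $Z$, on which
$$f=p_1-\lambda r+(-r)\,\frac{e_0}{v}.\tag{11}$$
On these balls $-r\ge v_0t_k/2$ for large $k$, while $\nabla p_1$ and $\nabla r$ are $o(t_k)$.

Suppose that $e_0$ is not constant. If the radius is small enough, the derivative of $e_0/v$ in the direction $-\nabla e_0$ is bounded above by a negative constant on these balls. Then (11) decreases at a rate of order $t_k$ along a segment of fixed length. This contradicts (∗).

Hence $e_0\equiv0$, and (11) is a fixed quadratic function of $w$. This contradicts (∗∗) and completes the proof. □

In particular, for sets with two nonlinear convex quadratic constraints, the question of [14, Remark 3] has a positive answer.

**Example 5.3.** For $(x,z)\in\mathbb R^3\times\mathbb R$, let
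$$g_1=2\|x\|^2-z,\qquad g_2=g_1+x_1x_3-x_2^2,\qquad \Delta=\{c\le x_3\le2\}.$$
Condition (E2) holds, and $q_h$ is a multiple of $x_1x_3-x_2^2$. For the directions $d$ in (E1), the derivative of this function is $d_1x_3$. So $F$ is an FW-set for $c=1$, but not for $c=-1$. Thus Theorem 5.2 covers sets that Theorem 4.1 does not. □

**Remark 5.4.** Recognizing FW-sets is coNP-hard already for two nonlinear constraints. Take $\Delta=\mathbb R^n_+\times\mathbb R$, $g_1=M\|x\|^2-z$ and $g_2=g_1+x^TQx-1$, with $M$ large. Condition (E1) holds if $Q$ is strictly copositive. By the argument of Step 2, it fails if $Q$ changes sign on $\mathbb R^n_+$.

Now let $Q=(k-\frac12)(I+A)-\mathbf 1\mathbf 1^T$, where $A$ is the adjacency matrix of a graph and $k\ge2$. By the Motzkin-Straus theorem [15], the first case occurs if the graph has no stable set of size $k$, and the second occurs otherwise.

## 6. Conclusions

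A convex quadratic system satisfies the Frank-Wolfe theorem for all right-hand sides exactly when it is asymptotically parabolic (Theorem 4.1). For these systems, solvability of (P) and unboundedness of its solution set are decided by polynomial curves of degree at most $2^\nu$, and this degree is optimal. With two nonlinear constraints, the individual FW-sets are characterized by (E1) and (E2) (Theorem 5.2). The classification of individual sets with three or more nonlinear constraints remains open.

## References

[1] A. Auslender, M. Teboulle: *Asymptotic Cones and Functions in Optimization and Variational Inequalities*, Springer, New York (2003).

[2] E. G. Belousov, D. Klatte: *A Frank-Wolfe type theorem for convex polynomial programs*, Comput. Optim. Appl. 22 (2002) 37–48.

[3] D. P. Bertsekas, P. Tseng: *Set intersection theorems and existence of optimal solutions*, Math. Program. 110 (2007) 287–314.

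[4] E. Blum, W. Oettli: *Direct proof of the existence theorem for quadratic programming*, Oper. Res. 20 (1972) 165–167.

[5] A. Del Pia, B. Sommerfeld: *Frank-Wolfe theorems for mixed integer quadratic optimization*, arXiv:2611.15055 (2026).

[6] W. Dinkelbach: *On nonlinear fractional programming*, Manage. Sci. 13 (1967) 492–498.

[7] B. C. Eaves: *On quadratic programming*, Manage. Sci. 17 (1971) 698–711.

[8] M. Frank, P. Wolfe: *An algorithm for quadratic programming*, Naval Res. Logist. Quart. 3 (1956) 95–110.

[9] B. Kummer: *Globale Stabilität quadratischer Optimierungsprobleme*, Wiss. Z. Humboldt-Univ. Berlin, Math.-Nat. Reihe 26 (1977) 565–569.

[10] F. Lara: *Quadratic fractional programming under asymptotic analysis*, J. Convex Analysis 26 (2019) 15–32.

[11] X.-D. Luo, Z.-Q. Luo: *Extension of Hoffman's error bound to polynomial systems*, SIAM J. Optim. 4 (1994) 383–392.

[12] Z.-Q. Luo, S. Zhang: *On extensions of the Frank-Wolfe theorems*, Comput. Optim. Appl. 13 (1999) 87–110.

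[13] J. E. Martínez-Legaz, D. Noll, W. Sosa: *Minimization of quadratic functions on convex sets without asymptotes*, J. Convex Analysis 25 (2018) 623–641.

[14] J. E. Martínez-Legaz, D. Noll, W. Sosa: *Non-polyhedral extensions of the Frank-and-Wolfe theorem*, arXiv:1805.03451 (2018).

[15] T. S. Motzkin, E. G. Straus: *Maxima for graphs and a new proof of a theorem of Turán*, Canad. J. Math. 17 (1965) 533–540.

[16] T. V. Nghi: *An Eaves type theorem for quadratic fractional programming problems and its applications*, J. Convex Analysis 28 (2021) 1073–1086.

[17] N. N. Tam, T. V. Nghi: *On the solution existence and stability of quadratically constrained nonconvex quadratic programs*, Optim. Lett. 12 (2018) 1045–1063.

[18] T. Terlaky: *On $l_p$ programming*, Eur. J. Oper. Res. 22 (1985) 70–100.

[19] T. Wang, J.-S. Pang: *Global error bounds for convex quadratic inequality systems*, Optimization 31 (1994) 1–12.
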